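# Error Tails and Minimax Risk in Regression Under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear regression with independent identically distributed inputs in $\mathbf R^r$ is considered. The noise may depend on the past in any way, and only its $p$-th moment is bounded, $p>1$. For inputs with a regular density, such as a Gaussian one, the best tail exponent of the error attainable from $n\ge r$ observations, uniformly in the parameter, is shown to be $p\,(1-(1-1/p)^{n-r+1})$. An explicit weighted least squares algorithm attains it. For $p=2$ it follows that the minimax mean square risk over the whole space is infinite for every $n$. The exact asymptotic constant of this risk over growing balls is found for centered inputs which either have a regular density and a fourth moment or take finitely many values. Finally, for $r\ge2$, regularized least squares fails to converge in mean square under a suitable noise of constant variance.

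## 1 Introduction

In the classical theory of linear regression the accuracy of estimation does not depend on where the unknown parameter lies. Mourtada [3] proved that least squares is exactly minimax over all of $\mathbf R^r$ for independent observations with conditionally centered noise of conditional variance at most $\sigma^2$. For standard Gaussian inputs and $n\ge r+2$ the risk is $\sigma^2r/(n-r-1)$. It is infinite when the input law charges a hyperplane. The exact minimax quantiles of the error under Gaussian noise were found in [4]. Optimal deviation bounds under a conditional moment of order below two were obtained in [5]. In all these works the observations are independent.

Goldenshluger and Polyak [1] and Granichin [2] showed that random inputs allow one to drop almost all assumptions on the noise. Under condition (Bii) of [2] the noise may react to earlier inputs, and only its second moment is bounded. For centered symmetric inputs with covariance $B$ and a constant parameter, Theorem 2 of [2] still gives the classical bound $\sigma^2B^{-1}/n+o(1/n)$ on the error covariance of stochastic approximation. Two gaps remain in comparison with the classical theory. The remainder depends on the initial error, and mean square convergence of least squares is stated in [2, Theorem 3] only for bounded noise and inputs.

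We show that neither gap can be closed under (Bii), and we determine what can be attained instead. For inputs with a regular density, the minimax risk over a ball of large radius $R$ has order $\sigma^2(R/\sigma)^{2^{r-n}}$ for each fixed $n\ge r$. If the inputs are also centered and have a fourth moment, the constant of [2] is uniformly attainable exactly as long as $\log_2\ln R$ does not asymptotically exceed an explicit fraction of $n$. The lower bounds hold for all estimators, and they use only conditionally Gaussian, centered noise whose variance depends on past inputs.

This noise spends its average power on rare events. The same device is used in favour of the transmitter in feedback communication [6], [7], where it also leads to recursions for error exponents. We also use the maximal determinant argument from Auerbach's lemma and the van Trees inequality [8].

## 2 Problem statement and assumptions

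The model of [2] is
$$y_k=\phi_k^T(\theta+\zeta_k)+v_k,\qquad k=1,2,\dots,\tag{1}$$
where $y_k\in\mathbf R$ and $\phi_k\in\mathbf R^r$ are observed, $v_k$ and $\zeta_k$ are noises, and $\theta\in\mathbf R^r$ is unknown. Let $\mathcal G_k$ be the σ-algebra generated by $\phi_1,\dots,\phi_{k-1}$, $\zeta_1,\dots,\zeta_k$, $v_1,\dots,v_k$. The following assumptions will be used.

**(A)** The inputs have the law of one random vector $\phi$, and $\phi_k$ is independent of $\mathcal G_k$ for every $k$.

**(B$_p$)** $\mathrm E|v_k|^p\le\sigma^p$ and $\mathrm E\|\zeta_k\|^p\le\sigma^p$ for every $k$, where $\sigma>0$.

**(D)** The vector $\phi$ has a *regular density*, that is, a density bounded above by $C(1+\|x\|)^{-r-1}$ and bounded away from zero near the origin.

**(F)** The vector $\phi$ takes finitely many values.

Assumption (A) is always in force. It implies that the inputs are independent and that the whole sequence $(\phi_j)_{j\ge k}$ is independent of $\mathcal G_k$. Assumption (B$_2$) is the moment condition (Bii) of [2]. Every nondegenerate Gaussian law satisfies (D).

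An estimator is any measurable function of the first $n$ observations. It may use $\sigma$, $R$ and the law of $\phi$. Put
$$\mathcal R_n(R)=\inf_{\hat\theta}\ \sup\ \mathrm E\|\hat\theta-\theta\|^2,$$
where the supremum is over $\|\theta\|\le R$ and over all noises satisfying (A) and (B$_2$) with $\zeta_k=0$.

## 3 Estimation algorithms and lower bounds

First let $n\ge r$ and $p>1$ be fixed, and assume (D). Put
$$\beta=1-1/p,\qquad m=n-r+1,\qquad a=1+\beta+\dots+\beta^{m-1}=p(1-\beta^m).$$
Let $\psi_k=\phi_k/(1+\|\phi_k\|)$. For a set $J\subset\{1,\dots,n\}$ of size $r-1$, let $u_J$ be a unit vector orthogonal to $\phi_j$, $j\in J$. It is a.s. unique up to sign. For $k\notin J$ put $\beta_{kJ}=\beta^i$, where $i$ is the number of indices outside $J$ that are smaller than $k$. Define
$$T_J=\min_{k\notin J}|\psi_k^Tu_J|^{-1/\beta_{kJ}},\qquad \lambda_k=\max_{J\not\ni k}T_J^{\beta_{kJ}},\tag{2a}$$
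$$\hat\theta=\arg\min_x\sum_{k=1}^n\Big(\frac{\lambda_k}{1+\|\phi_k\|}\Big)^2(y_k-\phi_k^Tx)^2.\tag{2b}$$
This algorithm uses neither $\sigma$ nor the input law.

**Theorem 1.** *Let (A) and (D) hold, $p>1$ and $n\ge r$. There are $c,C>0$, depending only on $n$, $p$ and the law of $\phi$, such that for every $t\ge1$:*

*(i) for every $\theta$ and every noise satisfying (B$_p$), the estimator (2) obeys*
$$\mathrm P\{\|\hat\theta-\theta\|>t\sigma\}\le Ct^{-a};$$

*(ii) for any estimator there are $\theta$ with $\|\theta\|\le4t\sigma$ and a noise satisfying (B$_p$), with $\zeta_k=0$, for which*
$$\mathrm P\{\|\hat\theta-\theta\|>t\sigma\}\ge ct^{-a}.$$

Thus an estimator with uniformly bounded mean square error exists if $a>2$, and none exists if $a<2$. For $p=2$ the second case always occurs.

**Corollary.** *Under (A) and (D), for each $n\ge r$ there are $c,C>0$ such that for all $R\ge4\sigma$*
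$$c\,\sigma^2(R/\sigma)^{2^{r-n}}\le\mathcal R_n(R)\le C\sigma^2(R/\sigma)^{2^{r-n}}.$$
*In particular, $\mathcal R_n(\infty)=\infty$.*

Next let $n\to\infty$ and $R_n\to\infty$, with $r$ and $\sigma$ fixed. Suppose that $B=\mathrm E\phi\phi^T>0$, and put $\tau=\operatorname{tr}B^{-1}$ and $b=\|B^{-1}\|$. For a nonzero subspace $U$, let $\Pi_U$ be the orthogonal projector onto $U$, and write $Q|_U$ for the operator $\Pi_UQ\Pi_U$ on $U$. Put $\tau(U)=\operatorname{tr}(B|_U)^{-1}\le\tau$.

Form a finite set $\mathcal P$ in the plane from the point $(0,\sqrt\tau)$ and the following points.

- Under (D), suppose that $n^{-1}\log_2\ln R_n\to\mu<\infty$. Take the point $(\mu,\sqrt b)$.
- Under (F), suppose that $n^{-1}\ln R_n^2\to\kappa<\infty$. Let $U$ range over the nonzero orthogonal complements of sets of values of $\phi$, the empty set included. Take the points $(t(U),\sqrt{\tau(U)})$, where
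$$\omega(U)=\mathrm P\{\phi\perp U\}<1,\qquad t(U)=\kappa/\ln(1/\omega(U)),$$
and $t(U)=0$ if $\omega(U)=0$.

**Theorem 2.** *Let (A) hold, $\mathrm E\phi=0$, $B>0$ and $\mathrm E\|\phi\|^4<\infty$. Let (D) or (F) hold, with $R_n$ as above. If all abscissas in $\mathcal P$ are less than 1, then*
$$\lim_{n\to\infty}n\,\mathcal R_n(R_n)=\sigma^2K,\qquad K=\int_0^1F'(z)^2\,dz,$$
*where $F$ is the least concave majorant of $\mathcal P\cup\{(1,0)\}$ on $[0,1]$. Otherwise the limit is infinite.*

Under (D) the constant is
$$K=\begin{cases}\tau,&0\le\mu\le1-\sqrt{b/\tau},\\[4pt] \dfrac{(\sqrt\tau-\sqrt b)^2}{\mu}+\dfrac b{1-\mu},&1-\sqrt{b/\tau}<\mu<1.\end{cases}\tag{3}$$
The first line is the constant of [2], and the second is strictly larger. For $r=1$ we get $K=\tau/(1-\mu)$, as though $\log_2\ln R_n$ observations had been lost.

Finally, consider the least squares algorithm of [2]. With $\Delta_k=\phi_k-\mathrm E\phi$ and a fixed $\rho>0$, it is
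$$\theta_n=\Gamma_n\sum_{k=1}^n\Delta_ky_k,\qquad \Gamma_n=\Big(\rho I+\sum_{k=1}^n\Delta_k\Delta_k^T\Big)^{-1}.\tag{4}$$

**Theorem 3.** *Let $\phi$ have a finite nonsingular covariance matrix. Suppose that $r\ge2$, or that $r=1$ and zero belongs to the support of $\Delta_1$. Then there are $c>0$ and a noise satisfying (A), with $\zeta_k=0$, $\mathrm Ev_k=0$ and $\mathrm Ev_k^2=\sigma^2$, such that for (4)*
$$\mathrm E\|\theta_n-\theta\|^2\ge c\sigma^2\quad\text{for all }n\ge1\text{ and all }\theta.$$

**Remark.** The remaining case is a true exception. Let $r=1$, $|\Delta_1|\ge d>0$ and $\zeta_k=0$. Then $\Gamma_n\le1/(d^2n)$ and $\theta_n-\theta=\Gamma_n(\sum_k\Delta_k(\theta\,\mathrm E\phi+v_k)-\rho\theta)$. The summands are orthogonal, so the mean square error is $O(1/n)$ under (B$_2$).

## 4 Proofs

By scaling we take $\sigma=1$. The constant $C$ may change from line to line.

Under (D) there are $0<l\le1\le L$ such that, for all unit vectors $u$, two-dimensional subspaces $V$ and $\varepsilon>0$,
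$$\mathrm P\{|\phi_k^Tu|\le\varepsilon\}\ge l\min(\varepsilon,1),\quad \mathrm P\{|\psi_k^Tu|\le\varepsilon\}\le L\varepsilon,\quad \mathrm P\{\|\Pi_V\phi_k\|\le\varepsilon\}\le L\varepsilon^2.\tag{5}$$
The first bound follows from positivity of the density near zero, and the third from boundedness of the marginal densities. For the second, let $\varepsilon\le1/2$ and write $x=x_1u+x'$ with $x'\perp u$. The inequality $|x_1|\le\varepsilon(1+\|x\|)$ implies $|x_1|\le2\varepsilon(1+\|x'\|)$. Its probability is therefore at most $C\varepsilon\int_{\mathbf R^{r-1}}(1+\|x'\|)^{-r}dx'$, and the integral is finite.

We also use an elementary fact.

(∗) If a matrix has linearly independent rows, the $k$-th column of its pseudoinverse has length $1/D_k$, where $D_k$ is the distance from the $k$-th row to the span of the others.

### 4.1 Proof of Theorem 1(i)

Put $x_k=\lambda_k\psi_k$. Taking the index that attains the minimum in (2a), we see that $\max_k|x_k^Tu_J|\ge1$ for every $J$.

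Choose a set $S$ of $r$ indices maximizing $|\det(x_k)_{k\in S}|$. Let $k\in S$ and $J=S\setminus\{k\}$. Replacing $x_k$ by $x_j$ multiplies the absolute determinant by $|x_j^Tu_J|/|x_k^Tu_J|$. Maximality thus gives $|x_k^Tu_J|\ge1$. By (∗), the matrix with rows $x_k^T$, $k\in S$, has an inverse of norm at most $\sqrt r$. Hence $\sum_kx_kx_k^T\ge I/r$, and
$$\|\hat\theta-\theta\|\le\sqrt{rn}\,\max_k\lambda_kZ_k,\qquad Z_k=|v_k|+\|\zeta_k\|.$$
Here $Z_k$ is $\mathcal G_k$-measurable and $\mathrm EZ_k^p\le2^p$. It remains to prove, for fixed $J$ and $k\notin J$ with $\beta_{kJ}=\beta^i$, that
$$\mathrm P\{T_J^{\beta^i}Z_k>t\}\le Ct^{-a},\qquad t\ge1.\tag{6}$$

We have $T_J\ge1$. The event $T_J\ge s$ means that $|\psi_j^Tu_J|\le s^{-\beta_{jJ}}$ for all $j\notin J$. Conditioning on the inputs indexed by $J$ and using (5), we obtain
$$\mathrm P\{T_J\ge s\}\le L^ms^{-a}.$$

Now condition also on $\mathcal G_k$, and keep only the constraints with $j\ge k$, $j\notin J$. These inputs are still independent copies of $\phi$. Their exponents add up to $\beta^i+\dots+\beta^{m-1}=p(\beta^i-\beta^m)$. By Markov's inequality,
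$$\mathrm P\{s\le T_J<2s,\ T_J^{\beta^i}Z_k>t\}\le\mathrm P\{Z_k>t(2s)^{-\beta^i}\}\,L^ms^{-p(\beta^i-\beta^m)}\le Ct^{-p}s^{p-a}.$$
Since $p>a$, the sum over $s=1,2,4,\dots$ with $s\le t$ is at most $Ct^{-a}$. Adding $\mathrm P\{T_J\ge t\}$ proves (6). ∎

### 4.2 Proof of Theorem 1(ii) and the Corollary

The following construction will be used twice. Let $u=u_{\{1,\dots,r-1\}}$, and let $A_{r-1}$ be an event of positive probability determined by $\phi_1,\dots,\phi_{r-1}$. With $P_k=\mathrm P(A_k)$, define
$$A_k=A_{k-1}\cap\{|\phi_k^Tu|\le t^{-1}P_{k-1}^{-1/p}\},\qquad k\ge r.\tag{7}$$
By (5), the numbers $q_k=t^pP_k$ satisfy
$$q_k\ge l\min(q_{k-1},\,q_{k-1}^\beta).\tag{8}$$

Here take $A_{r-1}$ to be the sure event. Induction gives $q_{r-1+j}\ge l^jt^{p\beta^j}$, and so $P_n\ge l^mt^{-a}$.

Let $\xi_k$ be independent standard normal variables, independent of the inputs, and let $\gamma=(\mathrm E|\xi_1|^p)^{-1/p}$. Put $v_k=0$ for $k<r$ and
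$$v_k=\gamma\,\xi_k\,\mathbf 1_{A_{k-1}}P_{k-1}^{-1/p},\qquad k\ge r.$$
Then (A) and (B$_p$) hold.

Fix inputs belonging to $A_n$. Replacing $\theta$ by $\theta+3tu$ leaves $y_1,\dots,y_{r-1}$ unchanged. It moves the mean of each later output by at most $3/\gamma$ standard deviations. The total variation distance between the two conditional laws is thus at most $1-c_0$, with $c_0=c_0(m,p)>0$.

Let $e(\theta)$ be the conditional probability of $\|\hat\theta-\theta\|>t$ under the parameter $\theta$. No point is within $t$ of both parameters, so $e(\theta)+e(\theta+3tu)\ge c_0$. The ball of radius $t$ and its translate by $3tu$ are disjoint subsets of the ball of radius $4t$. The average of $e$ over the latter ball is therefore at least $4^{-r}c_0$. Taking expectations over the inputs, we find a nonrandom $\theta$ in this ball with error probability at least $4^{-r}c_0P_n$. This proves (ii).

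For $p=2$ we have $2-a=2^{r-n}$. The lower bound of the Corollary follows from (ii) with $t=R/4$. For the upper bound, project (2) onto the ball of radius $R$. By (i), the risk is at most $1+C\int_1^{2R}t^{1-a}dt$. ∎

### 4.3 Proof of Theorem 2: the lower bound

Write $R=R_n$, and first suppose that all abscissas are below 1. The function $F$ is concave, piecewise linear, nonincreasing and positive on $[0,1)$. Hence
$$h(z):=-F'(z-)=\sum_{i=1}^{i_0}\nu_i\mathbf 1\{z>t_i\},\qquad \nu_i>0,$$
for some points $(t_i,\sqrt{\tau_i})\in\mathcal P$ lying on the graph of $F$. Consequently
$$\int_{t_i}^1h=\sqrt{\tau_i},\qquad K=\int_0^1h^2=\sum_i\nu_i\sqrt{\tau_i}.\tag{9}$$

For $s=(s_0,\dots,s_n)\ge0$ put
$$\Psi(s)=\inf_{W_1,\dots,W_n\in\mathbf R^r}\Big\{s_0\Big\|I-\sum_kW_k\phi_k^T\Big\|_{\rm Frob}^2+\sum_{k\ge1}s_k\|W_k\|^2\Big\}.$$
As an infimum of linear forms with nonnegative coefficients, $\Psi$ is nonnegative, nondecreasing, homogeneous of degree one and superadditive. For positive $s$, minimizing the quadratic gives
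$$\Psi(s)=\operatorname{tr}Q^{-1},\qquad Q=s_0^{-1}I+\sum_ks_k^{-1}\phi_k\phi_k^T.$$

Call a sequence *predictable* if its $k$-th term is a function of $\phi_1,\dots,\phi_{k-1}$. For positive predictable $s$ with $s_0\le R^2/(\pi^2r)$ and $\mathrm Es_k\le1$, $k\ge1$, we claim that
$$\mathcal R_n(R)\ge\mathrm E\Psi(s).\tag{10}$$
Take $v_k=\sqrt{s_k}\,\xi_k$. Give the coordinates of $\theta$ independent priors with density proportional to $\cos^2(\pi\sqrt r\,x/(2R))$ on $|x|\le R/\sqrt r$. The prior information matrix is $\pi^2rR^{-2}I$. The van Trees inequality [8] bounds the Bayes error matrix from below by the inverse of the sum of the prior and sample information matrices. Applied conditionally on the inputs, it gives (10).

**Lemma 1.** *Let $(t_*,\sqrt{\tau_*})\in\mathcal P$ and $0<\eta<1$. Let $x$ be a step function that is positive on $(t_*,1]$ and zero elsewhere. There are predictable $s\ge0$ with $s_0=\eta R^2/(\pi^2r)$ and $\mathrm Es_k\le x(k/n)+\eta$, $k\ge1$, such that*
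$$\liminf_n n\,\mathrm E\Psi(s)\ge(1-\eta)\,\tau_*\Big/\int_{t_*}^1\frac{dz}{x(z)}.$$

*Proof.* Take $0<t'<t_*$, or $t'=0$ if $t_*=0$, and let $N=\lfloor t'n\rfloor$. We construct an event $A$ and a subspace $U$, both determined by the first $N$ inputs. We also construct predictable $g_1,\dots,g_N\ge0$ with mean one that are positive on $A$. On $A$ they will satisfy
$$\tau(U)\ge(1-\eta/2)\tau_*,\qquad R^{-2}+\sum_{k\le N}\|\Pi_U\phi_k\|^2/g_k\le o(n)\,\mathrm P(A),\tag{11}$$
with a nonrandom $o(n)$. There are three cases.

If $t_*=0$, take the sure event and $U=\mathbf R^r$.

If $t_*>0$ and (F) holds, take the subspace $U$ that defines the point, $A=\{\phi_1,\dots,\phi_N\perp U\}$ and $g_k=1$. The sum in (11) vanishes, and $R^2\mathrm P(A)=R^2\omega(U)^N\to\infty$.

If $t_*>0$ and (D) holds, use (7) with $p=2$, $t=R$ and
$$A_{r-1}=\{1/(u^TBu)\ge(1-\eta/2)b\}.$$
This event has positive probability because the density is positive near zero. Take $A=A_N$ and $U=\operatorname{span}u$. Put $g_k=1$ for $k<r$ and $g_k=\mathbf 1_{A_{k-1}}/P_{k-1}$ for $k\ge r$. The left side of the second inequality in (11) is at most $(n+1)R^{-2}=(n+1)\mathrm P(A)/q_N$.

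To see that $q_N\to\infty$, put $z_j=l^2(R^2P_{r-1}/l^2)^{2^{-j}}$. Then $z_0=q_{r-1}$ and $z_{j+1}=l\sqrt{z_j}$. Since $t'<\mu$, we have $2^{-N}\ln R\to\infty$, so $\min_{j\le N}z_j\to\infty$. For large $n$, (8) then gives $q_{r-1+j}\ge z_j$ for all $j\le N$. This proves (11).

Let $\tilde x=\eta$ on $(t',t_*]$ and $\tilde x=x$ on $(t_*,1]$. Put
$$s_k=\eta g_k\quad(1\le k\le N),\qquad s_k=\tilde x(k/n)\,\mathbf 1_A/\mathrm P(A)\quad(k>N).$$
On $A$ all $s_k$ are positive, and $\Psi(s)=\operatorname{tr}Q^{-1}\ge\operatorname{tr}(Q|_U)^{-1}$. By (11), on $A$,
$$\mathrm E\{Q|_U\mid\phi_1,\dots,\phi_N\}\le n\,\mathrm P(A)\Big(\frac{t_*-t'}\eta+\int_{t_*}^1\frac{dz}{x(z)}+o(1)\Big)B|_U.$$
The trace of the inverse is convex and decreasing. Apply Jensen's inequality and integrate over $A$, so that the factor $\mathrm P(A)$ cancels. Choosing $t'$ close enough to $t_*$ proves the lemma. ∎

Apply Lemma 1 to each point $(t_i,\sqrt{\tau_i})$ with $x_i=\nu_i/h$ on $(t_i,1]$. Then $\sum_ix_i\le1$, and by (9) the $i$-th lower bound equals $(1-\eta)\nu_i\sqrt{\tau_i}$.

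Add the resulting vectors $s$, add $\eta$ to every coordinate $k\ge1$, and divide by $1+(i_0+1)\eta$. The result is admissible in (10). Superadditivity gives
$$\liminf_n n\,\mathcal R_n(R)\ge\frac{(1-\eta)K}{1+(i_0+1)\eta}.$$
Now let $\eta\to0$.

If some abscissa is at least 1, decrease $R_n$ so that the largest abscissa becomes any prescribed $t_*\in(0,1)$. This does not increase the risk. By the Cauchy–Schwarz inequality, $K\ge F(t_*)^2/(1-t_*)\ge\|B\|^{-1}/(1-t_*)$, which is unbounded as $t_*\to1$. ∎

### 4.4 Proof of Theorem 2: the upper bound

All bounds in this subsection are uniform in $\|\theta\|\le R$ and in the noise.

**Lemma 2.** *Let an event $G$, a nonzero subspace $U$ and an estimate $\bar\theta$ be determined by the first $N$ observations, where $N/n\to z<1$. Suppose that $\tau(U)\le\tau_*$ on $G$ and*
$$\mathrm E\mathbf 1_G\|\bar\theta-\theta\|^2=O(n^3),\qquad \mathrm E\mathbf 1_G\|\Pi_{U^\perp}(\bar\theta-\theta)\|^2=O(n^{-2}).$$
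*Then there is an estimate $\hat\theta$ with*
$$\mathrm E\mathbf 1_G\|\hat\theta-\theta\|^2\le\frac{\tau_*}{F(z)^2}\cdot\frac1{n^2}\sum_{k=1}^nh(k/n)^2\,\mathrm E\mathbf 1_Gv_k^2+o(1/n).$$

*Proof.* Let $H$ equal $(B|_U)^{-1}$ on $U$ and zero on $U^\perp$. Then $\|H\|\le b$, $HBH=H$, and $HB$ is the identity on $U$. Given a current estimate $\theta'$, a block of later observations and nonrandom weights $w_k$ with sum one, make the correction
$$\theta'\mapsto\theta'+H\sum_kw_k\phi_k(y_k-\phi_k^T\theta').$$
It leaves the $U^\perp$-component of $e=\theta'-\theta$ unchanged. The new error is
$$(I-HB)\Pi_{U^\perp}e+H\sum_kw_k(B-\phi_k\phi_k^T)e+H\sum_kw_k\phi_kv_k.$$
By (A) and $\mathrm E\phi=0$, each sum has orthogonal terms after multiplication by $\mathbf 1_G$. The mean squares of the three parts on $G$ are therefore at most
$$O(n^{-2}),\qquad C\sum_kw_k^2\,\mathrm E\mathbf 1_G\|e\|^2,\qquad \tau_*\sum_kw_k^2\,\mathrm E\mathbf 1_Gv_k^2.$$

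Starting from $\bar\theta$, make eight corrections with equal weights on consecutive blocks of length $\lceil\sqrt n\rceil$. Each turns a bound $M$ for $\mathrm E\mathbf 1_G\|e\|^2$ into $C(M+1)/\sqrt n$, so the final bound is $O(n^{-1/2})$.

Make a last correction with all the remaining observations, taking $w_k$ proportional to $h(k/n)$. The normalizing sum is $n(F(z)+o(1))$. The first two parts now have mean square $o(1/n)$, and the third has mean square $O(1/n)$. Minkowski's inequality completes the proof. ∎

Fix $\varepsilon>0$. We shall partition the sample space into a bounded number of events $G$ determined by the inputs. On each, either Lemma 2 applies with $\tau_*/F(z)^2\le1+\varepsilon$, or $R^2\mathrm P(G)=o(1/n)$ and we use the estimate zero. Since $\sum_G\mathrm E\mathbf 1_Gv_k^2\le1$, the total risk is then at most $(1+\varepsilon)K/n+o(1/n)$, as required.

*Case (F).* Fix a large integer $M$. Put $n_j=\lfloor jn/M\rfloor$ for $0\le j\le M$ and $n_{-1}=0$. Let $V_j$ be the span of the first $n_j$ inputs.

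Any $k$ given inputs fail to span $\mathbf R^r$ with probability at most $\sum_U\omega(U)^k$. As all $t(U)<1$, the quantity $R^2\mathrm P\{V_M\ne\mathbf R^r\}$ is exponentially small. Partition the rest of the space according to the first $j$ with $V_j=\mathbf R^r$ and the value $U$ of $V_{j-2}^\perp$. Let $G$ be one of these events.

If $(j-2)/M>t(U)$, then $R^2\mathrm P(G)\le R^2\omega(U)^{n_{j-2}}$ is exponentially small.

Otherwise, choose a basis of $V_{j-2}$ among the first $n_{j-2}$ inputs, and complete it to a basis of $\mathbf R^r$ among the first $n_j$. Let $\bar\theta$ solve the corresponding $r$ equations $y_k=\phi_k^T\bar\theta$. Only finitely many bases occur, so on $G$
$$\|\bar\theta-\theta\|^2\le C\sum_{k\le n}v_k^2,\qquad \|\Pi_{U^\perp}(\bar\theta-\theta)\|^2\le C\sum_{k\le n_{j-2}}v_k^2.$$
The last sum is empty for $j\le2$. For $j\ge3$, the event $G$ implies that the inputs with $n_{j-2}<k\le n_{j-1}$ fail to span $\mathbf R^r$. This failure is independent of the last sum and is exponentially unlikely. Thus Lemma 2 applies with $\tau_*=\tau(U)$ and $z=j/M\le t(U)+2/M<1$. For large $M$,
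$$\tau(U)/F(z)^2\le F(t(U))^2/F(t(U)+2/M)^2\le1+\varepsilon.$$

*Case (D).* Set aside the first $r-1$ observations. From the following ones form $d=\lceil n/\sqrt{\ln n}\rceil$ consecutive groups of size $r$. Call a group good if each of its inputs is at distance at least $1/n$ from the span of the others. Let $G$ be the event that some group is good. By (5), $\mathrm P(G^c)\le(rL/n)^d\le4^{-n}$ for large $n$.

On $G$, solve the equations of the first good group. By (∗), the squared error is at most $rn^2\sum_{k\le n}v_k^2$. Lemma 2 applies with $U=\mathbf R^r$, $z=0$ and $\tau_*=\tau=F(0)^2$.

On $G^c$, take $U=\operatorname{span}u$ with $u=u_{\{1,\dots,r-1\}}$. Let $\theta_\perp\in U^\perp$ be the minimum norm solution of the first $r-1$ equations, projected onto the ball of radius $R$. Put $e_\perp=\theta_\perp-\Pi_{U^\perp}\theta$; for $r=1$ both vectors are zero. By (∗),
$$\|e_\perp\|\le\min\Big(2R,\ \sum_{k<r}|v_k|/D_k\Big).$$
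Here $D_k$ is the length of the projection of $\phi_k$ onto a plane determined by the other $r-2$ inputs. The vector $\phi_k$ is independent of these inputs and $v_k$ taken together. So (5) gives $\mathrm P\{|v_k|/D_k>s\}\le Ls^{-2}$. Integrating, $\mathrm E\|e_\perp\|^2\le C\ln R\le C2^n$ for large $n$. Since $e_\perp$ is independent of $G$,
$$\mathrm E\mathbf 1_{G^c}\|e_\perp\|^2\le C2^{-n}.\tag{12}$$

It remains to estimate $u^T\theta$ on $G^c$. Start from zero and read the observations that follow the groups. At time $k$, keep the current estimate if $|\psi_k^Tu|\le\delta_k$. Otherwise replace it by $(y_k-\phi_k^T\theta_\perp)/(\phi_k^Tu)$, whose error is at most $(|v_k|+\|e_\perp\|)/|\psi_k^Tu|$.

By (5), for every fixed unit vector $u$,
$$\mathrm E\big[|\psi_k^Tu|^{-2}\mathbf 1\{|\psi_k^Tu|>\delta\}\big]\le\int_0^{\delta^{-2}}Ls^{-1/2}ds=2L/\delta.$$
By (12), $\mathrm E\mathbf 1_{G^c}(|v_k|+\|e_\perp\|)^2\le2$ for large $n$. Conditioning on $\mathcal G_k$, we see that one step turns a nonrandom bound $M$ for the mean square error on $G^c$ into $L\delta_kM+4L/\delta_k$. With $\delta_k=2/\sqrt M$ this equals $4L\sqrt M$.

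Initially $M=R^2$. After $j$ steps the bound is $16L^2(R^2/(16L^2))^{2^{-j}}$, which is $O(1)$ for $j=\lceil\log_2\ln R\rceil$. Let $\bar\theta$ be $\theta_\perp$ plus $u$ times the resulting scalar estimate. By (12), Lemma 2 applies to $G^c$ with $z=\mu$ and $\tau_*=b\le F(\mu)^2$. ∎

### 4.5 Proof of Theorem 3

By assumption, some unit vector $u$ is orthogonal to a point of the support of $\Delta_1$. Hence all the events
$$A_n=\Big\{\sum_{k\le n}(\Delta_k^Tu)^2\le1\Big\},\qquad n\ge0,$$
have positive probability. Put $v_n=\xi_n\mathbf 1_{A_{n-1}}/\sqrt{\mathrm P(A_{n-1})}$, with $\xi_n$ as in Section 4.2. The variable $\xi_n$ is centered and independent of everything else entering $\theta_n$. Therefore
$$\mathrm E\|\theta_n-\theta\|^2\ge\mathrm E\{\|\Gamma_n\Delta_n\|^2\mid A_{n-1}\}.$$

On $A_{n-1}$ we have $u^T\Gamma_{n-1}^{-1}u\le1+\rho$. So $\Gamma_{n-1}$ has a unit eigenvector $w$ with eigenvalue at least $1/(1+\rho)$, and
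$$\|\Gamma_n\Delta_n\|=\frac{\|\Gamma_{n-1}\Delta_n\|}{1+\Delta_n^T\Gamma_{n-1}\Delta_n}\ge\frac{|w^T\Delta_n|}{(1+\rho)(1+\|\Delta_n\|^2/\rho)}.$$
The vector $\Delta_n$ is independent of $(w,\mathbf 1_{A_{n-1}})$. The assertion follows with
$$c=(1+\rho)^{-2}\,\lambda_{\min}\Big(\mathrm E\frac{\Delta_1\Delta_1^T}{(1+\|\Delta_1\|^2/\rho)^2}\Big)>0.\qquad∎$$

## 5 Examples

Let the inputs be standard Gaussian. With independent centered noise of finite variance, a uniformly bounded mean square error is attainable from $n=r+2$ observations [3]. Under arbitrary noise, Theorem 1 gives the same minimal sample size for $p=3$. It gives $n=r+4$ for $p=2.1$, and no finite sample size for $p=2$.

Let $r=2$, and let the coordinates of the input be independent random signs. Take $R_n^2=2^{\mu n}$ with $0<\mu<1$. Theorem 2 gives formula (3) with $\tau=2$ and $b=1$. The classical constant $K=2$ persists up to $\mu=1-1/\sqrt2\approx0.29$. It becomes about $2.34$ at $\mu=0.5$ and about $10.19$ at $\mu=0.9$. Throughout this range, the probability of a singular design multiplied by $R_n^2$ is exponentially small, so singular designs alone do not explain the loss.

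In the detection problem of [2] the input is uniform on $[0.5,1.5]$, so zero belongs to the support of $\Delta_1$. By Theorem 3, the amplitude bound on the noise used there cannot be replaced by a variance bound without losing mean square convergence of (4).

## 6 Conclusion

The theorems of [2] concern a fixed parameter, and the results above do not contradict them. They show where the agreement between arbitrary and standard noise ends. For inputs with a regular density, an unconditional $p$-th moment bound allows exactly the uniform tail exponent $p(1-(1-1/p)^{n-r+1})$. With a second moment only, every mean square guarantee must therefore depend on the initial uncertainty. For centered inputs satisfying its assumptions, Theorem 2 gives the exact asymptotic price of this uncertainty.
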